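# Limits of quasi-Newton corrections in hard thresholding-based sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton thresholding algorithms multiply the gradient by a matrix $M$ that stands in for the inverse of the singular Hessian $A^TA$. We ask how well the best fixed $M$ can do. Over all $A$ with restricted isometry constant $\delta_k\le\delta<1$, we show that the worst-case optimal inversion error on $s$-sparse vectors, $2\le s\le k$, has order $\delta\min\{1,s/\sqrt{(1-\delta^2)k}\}$. It is asymptotic to $\delta$ when $s/\sqrt k\to\infty$, so $M=I$ is then asymptotically minimax optimal. We also study a block-correlated $m\times N$ Gaussian ensemble with $N\ge m^4$ and $k=m/\ln N$ large. With high probability, $\ell_1$-minimization succeeds for sparsity of order $k$. However, the largest sparsity at which some $M$ halves the noiseless error in every step has order $k^{1/2}$ without a pursuit step, and order $k^{1/3}$ with it.

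*Keywords.* Compressed sensing; hard thresholding pursuit; quasi-Newton method; preconditioning; restricted isometry constant.

## 1. Introduction

Compressed sensing seeks an $s$-sparse signal $x\in\mathbb R^N$ from measurements $y=Ax$, where $A\in\mathbb R^{m\times N}$ typically has far fewer rows than columns. Iterative hard thresholding (IHT) [2] and hard thresholding pursuit (HTP) [5] do this by gradient steps on $\frac12\|y-Ax\|_2^2$. Inserting a matrix $M\in\mathbb R^{N\times N}$, which also absorbs the stepsize, gives

$$\bar x_n=\mathcal H_s\big(x_n+MA^T(y-Ax_n)\big),\tag{1}$$

where $\mathcal H_s$ keeps $s$ entries of largest modulus. The *IHT-type scheme* sets $x_{n+1}=\bar x_n$. The *HTP-type scheme* sets

$$x_{n+1}=\arg\min\{\|y-Az\|_2:\operatorname{supp}(z)\subseteq\operatorname{supp}(\bar x_n)\}.\tag{2}$$

The Hessian $A^TA$ is singular, and several substitutes for its inverse have been proposed. Meng and Zhao [11] use $(A^TA+\epsilon I)^{-1}$, Wen et al. [15] use the pseudo-inverse, and Jing et al. [7] use the truncated Neumann series $2I-A^TA$. Xie and Wang [16] combine the last choice with (2). For unit stepsize, $\|A\|_2<1$ and $\delta_{3s}<0.295$, they obtain

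$$\|x_n-x\|_2\le\Gamma\rho^n\|x_0-x\|_2\tag{3}$$

with $\Gamma=1$ and $\rho<1$. These hypotheses force $m>0.7N$, because $(1-\delta_1)N\le\|A\|_F^2\le m\|A\|_2^2$.

The Neumann choice gives $I-MA^TA=(I-A^TA)^2$, which suggests an error of second order in the restricted isometry constant (RIC). Yet the rate in [16] is of first order, as for $M=I$. Is this a defect of the particular matrix, or is there no better one?

To make the question precise, put

$$\|E\|_{(s)}=\max_{|S|\le s}\|E_{S,S}\|_2,\qquad \theta_s(A)=\inf_M\|I-MA^TA\|_{(s)}.$$

Here $M$ may depend on $A$ in any way, at any computational cost, and need not be symmetric. It may not depend on the signal or the iterate.

For a given $M$, the quantity $\|I-MA^TA\|_{(s)}$ is the restricted biorthogonality constant of Lee, Bresler and Junge [10]. Building on the sensing dictionaries of Schnass and Vandergheynst [13], they construct good duals for random frame matrices. Juditsky and Nemirovski [8] minimize the entries of $I-Y^TA$ by linear programming, and thereby certify $\ell_1$-recovery at order $\sqrt k$ for restricted isometries of order $k$. Our upper bounds follow their argument. They also prove a square-root limit for their certificate. That limit does not apply to $\theta_s$, which is small for standard Gaussian matrices up to $s$ of order $m/\ln N$.

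Earlier negative results concern narrower or different operations. The RIC of a given matrix can decay very slowly as the order decreases [1]. Cahill, Chen and Wang [3] show that the null space property does not imply row equivalence to a restricted isometry. Row operations produce only positive semidefinite matrices $MA^TA$. Kelner et al. [9] prove lower bounds for changes of basis inside $\ell_1$-minimization.

Our contributions are the following.

- We determine the worst case of $\theta_s(A)$ under $\delta_k\le\delta$ up to an absolute factor, for all $2\le s\le k$ and $0<\delta<1$. When $s/\sqrt k\to\infty$ the worst case is $(1-o(1))\delta$, the value already guaranteed by $M=I$ (Theorem 3.1). For $\delta\le1/2$ and $2\le s\le k/3$, this gives the order of the minimax one-step error factor of both schemes (Corollary 3.3).
- For the block-correlated Gaussian ensemble of Section 2, we find the sparsity up to which the best $M$ halves the error in each step. It has order $(m/\ln N)^{1/2}$ for the IHT-type scheme and $(m/\ln N)^{1/3}$ for the HTP-type scheme. The cube-root obstruction persists for any fixed $\Gamma$ and any $\rho<1$ in (3), as long as $s$ is at most a small multiple of $m/\ln N$ (Theorem 3.4).

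To our knowledge, these lower bounds over all $M$ are new. Section 2 collects the tools, Section 3 proves the main results, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $a_j$ for the columns of $A$, $e_j$ for the coordinate vectors, and $\mathbf 1_S$ for the indicator vector of $S$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Ties in $\mathcal H_s$ are resolved in favor of smaller indices. The letters $c,C$ denote positive absolute constants.

Throughout, $K=MA^TA$ and $E=I-K$. With $v=x-x_0$, the vector thresholded in the first step is

$$u=x_0+Kv=x-Ev.\tag{4}$$

The *one-step factor* $\rho_s(A,M)$ of a scheme is the supremum of $\|x_1-x\|_2/\|x_0-x\|_2$ over $s$-sparse $x\neq x_0$.

The matrices $MA^TA$ are exactly the $N\times N$ matrices that vanish on $\ker A$, since any such $K$ equals $K(A^TA)^\dagger A^TA$. Hence $\theta_s(A)$ depends only on $\ker A$, and it cannot decrease when the kernel grows.

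### 2.2. Technical lemmas

**Definition 2.1** ([4]). The RIC of order $k$ is $\delta_k(A)=\|I-A^TA\|_{(k)}$.

We use three known probabilistic facts.

**Lemma 2.2.**

(a) ([6, Theorem 9.26]) *Let $r<m$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$.*

(b) ([12, Theorem 1]) *Let $A$ have independent $\mathcal N(0,\Sigma/m)$ rows, where $\Sigma$ has unit diagonal. With probability at least $1-Ce^{-cm}$, all $v$ satisfy*
$$\|Av\|_2\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\ln N/m}\,\|v\|_1 .$$

(c) ([14, Theorem 8.3.23], with the bounded differences inequality) *Take $b$ independent identically distributed points in $\mathbb R^m$. With probability at least $1-e^{-2m}$, the empirical frequency of every half-space is within $C\sqrt{m/b}$ of its probability.*

The next lemma shows that a small inversion error is necessary for a small one-step factor. Its first part is standard.

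**Lemma 2.3.** *For $s$-sparse $x$ and $x_0$, we have $\|\bar x_0-x\|_2\le2\|E\|_{(3s)}\|x_0-x\|_2$. Moreover, both schemes satisfy $\rho_s(A,M)\ge\|E\|_{(s)}$.*

*Proof.* Let $\Omega=\operatorname{supp}(x)\cup\operatorname{supp}(\bar x_0)$. Since $\bar x_0$ is a best $s$-term approximation of $u_\Omega$, we get $\|\bar x_0-x\|_2\le2\|u_\Omega-x\|_2=2\|(Ev)_\Omega\|_2$. The first claim follows from $|\Omega\cup\operatorname{supp}(v)|\le3s$.

For the second, choose $|S|\le s$ and a unit vector $v$ supported in $S$ with $\|(Ev)_S\|_2=\|E\|_{(s)}$. Take $x=(Ev)_S$ and $x_0=x-v$. By (4), $u$ vanishes on $S$, and hence so does $x_1$. Thus $\|x_1-x\|_2\ge\|x\|_2=\|E\|_{(s)}$. □

**Lemma 2.4** (cf. [8, Section 4]). *If $\|h\|_\infty\le\gamma\|h\|_1$ for all $h\in\ker A$, then some $M$ satisfies $\|E\|_{(s)}\le\gamma s$ for every $s$.*

*Proof.* By the Hahn–Banach theorem, the functional $h\mapsto h_i$ on $\ker A$ is represented by a vector with entries of modulus at most $\gamma$. Let $E$ have these vectors as rows. Then $I-E$ vanishes on $\ker A$, and every $s\times s$ submatrix of $E$ has norm at most $\gamma s$. □

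The following estimate uses the argument of [6, Theorem 6.12].

**Lemma 2.5.** *If $k\ge2$ and $\delta_k(A)\le\delta<1$, then every $h\in\ker A$ satisfies*
$$\|h\|_\infty\le\frac{\sqrt3\,\delta}{\sqrt{(1-\delta^2)k}}\,\|h\|_1 .$$

*Proof.* Let $h\ne0$ and $r=\lfloor k/2\rfloor\ge k/3$. Split $h=h^0+h^1+\cdots$ into groups of $r$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\|h^i\|_2\le\|h\|_1/\sqrt r$.

Write $\|Ah^0\|_2^2=(1+t)\|h^0\|_2^2$ with $|t|\le\delta$. The vector $(A^TA-I)h^0$ has norm at least $|t|\|h^0\|_2$ on $\operatorname{supp}(h^0)$, and at most $\delta\|h^0\|_2$ on $\operatorname{supp}(h^0+h^i)$. Therefore
$$|\langle Ah^0,Ah^i\rangle|\le\sqrt{\delta^2-t^2}\,\|h^0\|_2\|h^i\|_2\qquad(i\ge1).$$
Since $Ah=0$, summation gives $(1+t)\|h^0\|_2\le\sqrt{\delta^2-t^2}\,\|h\|_1/\sqrt r$. Finally, $(\delta^2-t^2)(1-\delta^2)\le\delta^2(1+t)^2$, because the difference of the two sides is $(t+\delta^2)^2$. □

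We need one further lemma for each of our two lower bounds.

**Lemma 2.6.** *For positive integers $p,q$, there are $d\le2q\max\{p,q\}$ and $p$ orthonormal bases of $\mathbb R^d$ with the following properties. All basis vectors are $q$-sparse, and vectors from different bases have inner product at most $2/q$ in modulus.*

*Proof.* Choose a prime $P$ between $\max\{p,q\}$ and $2\max\{p,q\}$, and index the coordinates by $\{1,\dots,q\}\times\mathbb Z_P$. For each slope $a\in\{1,\dots,p\}$, the lines $\{(i,j+ai):1\le i\le q\}$, $j\in\mathbb Z_P$, partition the coordinates. Lines of different slopes share at most one point.

On each line, place the rows of the orthogonal Hartley matrix
$$q^{-1/2}\big(\cos(2\pi il/q)+\sin(2\pi il/q)\big)_{i,l=1}^q.$$
This gives one basis for each slope. All entries have modulus at most $\sqrt{2/q}$, which proves the bound on inner products. □

The *block ensemble* is defined as follows. Let $N=b^2$, and divide the indices into blocks $B_1,\dots,B_b$ of size $b$. Set
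$$a_j=(g_t+g'_j)/\sqrt{2m}\qquad(j\in B_t),$$
where all $g_t,g'_j$ are independent standard Gaussian vectors in $\mathbb R^m$. The rows of $A$ have covariance $\Sigma/m$. The entries of $\Sigma$ are $1$ on the diagonal, $1/2$ elsewhere within a block, and $0$ between blocks. We write $|v|_\Sigma=\|\Sigma^{1/2}v\|_2$.

**Lemma 2.7.** *Let $b\ge m^2$, and let $k=m/\ln N$ exceed a sufficiently large absolute constant. With probability at least $1-C/N$, the block ensemble has the following properties.*

(P1) *Every $v$ satisfies $\|v\|_2\le6\|Av\|_2+51\|v\|_1/\sqrt k$.*

(P2) *If $v,w$ are supported in a common set of size $r\le k/9$, then*
$$|\langle Av,Aw\rangle-v^T\Sigma w|\le9\sqrt{r/k}\,|v|_\Sigma|w|_\Sigma .$$
*In particular, $\|a_j\|_2\le2$ for all $j$.*

(P3) *Let $1\le q\le m$, and let $Q_t$ consist of the first $q$ indices of $B_t$. For every index set $J$ and all vectors $w_j\in\mathbb R^m$, $j\in J$, there is a $t$ such that at least $b^{-1/4}|J|$ indices $j\in J\setminus B_t$ satisfy*
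$$\langle w_j,A\mathbf 1_{Q_t}\rangle\ge\frac{q}{4\sqrt k}\|w_j\|_2.\tag{5}$$

*Proof.* Property (P1) follows from Lemma 2.2(b) and $\Sigma\succeq I/2$.

For (P2), apply Lemma 2.2(a) to $\sqrt m\,A_S\Sigma_{S,S}^{-1/2}$, with $|S|=r$ and $t=2\sqrt{r\ln N}$. The singular values of $A_S\Sigma_{S,S}^{-1/2}$ are then within $3\sqrt{r/k}\le1$ of $1$. Its Gram matrix is therefore within $9\sqrt{r/k}$ of $I$. The total failure probability is at most $\sum_{r\ge1}2N^rN^{-2r}\le4/N$.

For (P3), fix $q$. The vectors $A\mathbf 1_{Q_t}$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma^2=(q^2+q)/(2m)$. A standard Gaussian variable exceeds $\frac12\sqrt{\ln b}$ with probability at least $cb^{-1/8}/\sqrt{\ln b}$. The error in Lemma 2.2(c) is at most $Cb^{-1/4}$. Since $b$ is large, every $w$ thus has at least $2b^{3/4}$ values of $t$ with
$$\langle w,A\mathbf 1_{Q_t}\rangle\ge\tfrac12\sigma\sqrt{\ln b}\,\|w\|_2\ge\frac{q}{4\sqrt k}\|w\|_2 .$$
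This holds for all $q\le m$, except with probability $me^{-2m}$. For each $j\in J$, at least $b^{3/4}$ values of $t$ remain after discarding the block of $j$. Averaging over $t$ proves (P3).

Since $m=k\ln N$, the failure probabilities sum to at most $C/N$. □

## 3. Main results

We first determine how much a quasi-Newton matrix can gain under a restricted isometry assumption.

**Theorem 3.1.** *Let $2\le s\le k$ be integers, let $0<\delta<1$, and put $\Lambda=s/\sqrt{(1-\delta^2)k}$. Then*
$$\frac{\delta\Lambda}{\sqrt{9+\Lambda^2}}\ \le\ \sup_{A:\ \delta_k(A)\le\delta}\theta_s(A)\ \le\ \delta\min\{1,\sqrt3\,\Lambda\},\tag{6}$$
*where the supremum ranges over matrices of all sizes. The lower bound holds for an explicit matrix with at most $100k^4/\delta^2$ columns.*

*Proof.* The choice $M=I$ gives $\theta_s(A)\le\delta$. Lemmas 2.4 and 2.5 give $\theta_s(A)\le\sqrt3\,\delta\Lambda$. We prove the lower bound in three steps.

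*Step 1: construction.* Put
$$q=\lfloor s/2\rfloor,\quad r=\lceil s/2\rceil,\quad \omega=1+\frac{2k}{qr},\quad p=\Big\lceil\frac{\omega(1+\delta)}{\delta}\Big\rceil .$$
Let $\phi_1,\dots,\phi_{pd}\in\mathbb R^d$ be the vectors of Lemma 2.6. Divide $pdr$ further coordinates into $pd$ groups of size $r$, and let $\psi_t$ be the indicator of the $t$-th group divided by $\sqrt r$.

The matrix $F=\sum_t\phi_t\psi_t^T$ satisfies $FF^T=pI$, so $\Pi=F^TF/p$ is an orthogonal projection. Define
$$A=\begin{pmatrix}\alpha I&\lambda F\\0&\beta(I-\Pi)\end{pmatrix},\qquad \alpha=\sqrt{1-\delta^2},\quad\lambda=\frac{\delta}{\sqrt\omega},\quad\beta=\Big(1-\frac\omega p\Big)^{-1/2}.\tag{7}$$
The choice of $p$ gives $1\le\beta^2\le1+\delta$. Also $\omega\le3k$, $p\le7k/\delta$ and $d\le7k^2/\delta$. So $A$ has $d+pdr\le100k^4/\delta^2$ columns.

*Step 2: the RIC.* Let $(w,v)$ be $k$-sparse, with $w\in\mathbb R^d$. By Lemma 2.6,
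$$\|Fv\|_2^2\le\sum_t\langle\psi_t,v\rangle^2+\frac2q\Big(\sum_t|\langle\psi_t,v\rangle|\Big)^2\le\|v\|_2^2+\frac{2}{qr}\|v\|_1^2\le\omega\|v\|_2^2 .$$
Write $\|Fv\|_2^2=\zeta\omega\|v\|_2^2$ with $0\le\zeta\le1$. Using $\|\Pi v\|_2^2=\|Fv\|_2^2/p$, we obtain
$$D:=\|A(w,v)\|_2^2-\|w\|_2^2-\|v\|_2^2=-\delta^2\|w\|_2^2+2\alpha\lambda\langle w,Fv\rangle+g\|v\|_2^2,$$
where $g=\zeta\delta^2+(1-\zeta)(\beta^2-1)$. In particular,
$$\zeta\delta^2\le g\le\zeta\delta^2+(1-\zeta)\delta .$$
Since $\alpha^2\delta^2=(\delta+\delta^2)(\delta-\delta^2)$, the arithmetic–geometric mean inequality gives, for either choice of signs,
$$|2\alpha\lambda\langle w,Fv\rangle|\le(\delta\pm\delta^2)\|w\|_2^2+\zeta(\delta\mp\delta^2)\|v\|_2^2 .$$
The upper signs yield $D\le\delta(\|w\|_2^2+\|v\|_2^2)$. The lower signs yield $D\ge-\delta(\|w\|_2^2+\zeta\|v\|_2^2)$. Hence $\delta_k(A)\le\delta$.

*Step 3: an arbitrary $M$.* Let $K_{11},K_{12}$ be the two upper blocks of $K$, partitioned as in (7), and put $\tau=\lambda/\alpha$. For every $z\in\mathbb R^d$, the vector $(-\tau pz,F^Tz)$ lies in $\ker A$. Thus $K_{12}F^T=\tau pK_{11}$. Taking traces and using $\sum_t\phi_t\phi_t^T=pI$ gives
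$$\sum_t\phi_t^TK_{12}\psi_t=\tau\sum_t\phi_t^TK_{11}\phi_t.\tag{8}$$

The vectors $(\phi_t,0)$ and $(0,\psi_t)$ are orthonormal, and together they occupy at most $q+r=s$ coordinates. Therefore
$$\|E\|_{(s)}^2\ge(1-\phi_t^TK_{11}\phi_t)^2+(\phi_t^TK_{12}\psi_t)^2\quad\text{for every }t.$$
Let $\nu$ be the mean of $\phi_t^TK_{11}\phi_t$ over $t$. Convexity and (8) show that
$$\|E\|_{(s)}^2\ge(1-\nu)^2+\tau^2\nu^2\ge\frac{\tau^2}{1+\tau^2}=\frac{\delta^2}{1+(1-\delta^2)(\omega-1)} .$$
Finally, $qr\ge2s^2/9$, so $(1-\delta^2)(\omega-1)\le9/\Lambda^2$. This proves (6). □

**Remark 3.2.** The example can be adapted to either of two further requirements.

(a) *Few measurements.* Let $N\ge100k^4/\delta^2$ and $0<\epsilon<1$. Extend (7) to $N$ columns by a direct sum with an identity matrix, which affects neither Step 2 nor Step 3. Then multiply on the left by a normalized Gaussian matrix with $\lceil C\epsilon^{-2}k\ln(eN/k)\rceil$ rows. By Lemma 2.2(a) and a union bound over supports, the product has $\delta_k\le\delta+\epsilon$ with positive probability. Its kernel contains the previous one, so the lower bound in (6) persists.

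(b) *The norm restriction of [16].* For (7), we have $AA^T=(\alpha^2+\lambda^2p)I\oplus\beta^2(I-\Pi)$, whence $\|A\|_2^2\le1+\delta+\delta^2$. Thus $A/\sqrt{1+2\delta}$ has norm below $1$, the same kernel, and $\delta_k\le3\delta$. Even in this class, no choice of $M$ guarantees an error of second order in the RIC.

**Corollary 3.3.** *Let $0<\delta\le1/2$ and $2\le s\le k/3$. For each of the two schemes,*
$$\frac\delta4\min\Big\{1,\frac{s}{\sqrt k}\Big\}\le\sup_{A:\ \delta_k(A)\le\delta}\ \inf_M\rho_s(A,M)\le21\,\delta\min\Big\{1,\frac s{\sqrt k}\Big\}.$$

*Proof.* The lower bound follows from Lemma 2.3 and (6), since $\Lambda\ge s/\sqrt k$.

For the upper bound, (6) gives $\theta_{3s}(A)\le\delta\min\{1,6s/\sqrt k\}$. Step (2) does not increase the residual, so it multiplies the error by at most $\sqrt{(1+\delta)/(1-\delta)}\le\sqrt3$. Now apply Lemma 2.3 and note that $12\sqrt3<21$. □

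Under a good RIC, the choice $M=I$ already converges, and Theorem 3.1 limits only the gain in speed. Correlated Gaussian matrices can violate restricted isometry while remaining suitable for $\ell_1$-minimization [12]. One might expect a good $M$ to repair them. The next theorem shows how far this is possible for the block ensemble.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be drawn from the block ensemble with $N=b^2$, $b\ge m^2$ and $k=m/\ln N\ge C$. With probability at least $1-C/N$, all of the following hold.*

(i) *If $s\le ck$, then $\ell_1$-minimization recovers every $s$-sparse $x$ from $Ax$.*

(ii) *For $2\le s\le k$,*
$$\frac{s}{s+24\sqrt k}\le\theta_s(A)\le\frac{51s}{\sqrt k}.\tag{9}$$
*For $s\le c\sqrt k$, some $M$ gives $\rho_s(A,M)\le1/2$ in the IHT-type scheme. For $s>24\sqrt k$, no $M$ does so in either scheme.*

(iii) *For $s\le ck^{1/3}$, some $M$ gives $\rho_s(A,M)\le1/2$ in the HTP-type scheme.*

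(iv) *Let $\Gamma\ge1$ and*
$$C(\Gamma^2k)^{1/3}\le s\le ck/\Gamma^2.\tag{10}$$
*For every $M$, either the HTP-type scheme has $\rho_s(A,M)>\Gamma$, or it has a fixed point different from $x$ for some $s$-sparse $x$. In particular, for no $M$ and no $\rho<1$ does this scheme satisfy (3) for all $s$-sparse $x$ and $x_0$.*

*Proof.* We assume (P1)–(P3). Let $w_j^T$ be the rows of $MA^T$, so that $(Kv)_j=\langle w_j,Av\rangle$.

(i) Let $0\ne h\in\ker A$ and $|S|\le s$. By (P1), $\|h_S\|_1\le51\sqrt{s/k}\,\|h\|_1<\frac12\|h\|_1$. This is the null space property [6, Chapter 4].

(ii) By (P1), Lemma 2.4 applies with $\gamma=51/\sqrt k$. This proves the upper bound in (9). For the resulting $M$, Lemma 2.3 gives
$$\|\bar x_0-x\|_2\le\frac{306\,s}{\sqrt k}\|x_0-x\|_2,\tag{11}$$
which settles the case $s\le c\sqrt k$.

For the lower bound, take any $M$ with $\theta:=\|E\|_{(s)}<1$. Since $\langle w_j,a_j\rangle\ge1-\theta$, all rows satisfy $\|w_j\|_2\ge(1-\theta)/2$. Apply (P3) with $q=\lfloor s/2\rfloor$ and $J=\{1,\dots,N\}$. It provides $t$ and a set $S$ of $q$ indices outside $B_t$ that satisfy (5). As $|S\cup Q_t|\le s$,
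$$\theta\sqrt q\ge\|(K\mathbf 1_{Q_t})_S\|_2\ge\sqrt q\,\frac{q(1-\theta)}{8\sqrt k}.$$
Together with $q\ge s/3$, this proves (9). The last assertion of (ii) follows from Lemma 2.3, because $\theta_s$ is nondecreasing in $s$ and $k$ is large.

(iii) Use the $M$ of (11). The vectors $x_1-x$ and $\bar x_0-x$ are $2s$-sparse, and $51\sqrt{2s/k}\le1/2$. So (P1), step (2) and $\|a_j\|_2\le2$ give
$$\|x_1-x\|_2\le12\|A(x_1-x)\|_2\le12\|A(\bar x_0-x)\|_2\le24\sqrt{2s}\,\|\bar x_0-x\|_2 .$$
By (11), the one-step factor is at most an absolute constant times $s^{3/2}/\sqrt k$.

(iv) Suppose that $\rho_s(A,M)\le\Gamma$. We will construct a wrong fixed point. By Lemma 2.3,
$$\|E\|_{(s)}\le\Gamma.\tag{12}$$
Put $\eta=1/20$ and $\epsilon=9\sqrt{2s/k}$. The two inequalities in (10) imply $s^2\ge C^3\Gamma^4/c$. Thus, for small $c$ and large $C$,
$$\epsilon\le\frac{\eta}{2\Gamma},\qquad s-1>\frac{\Gamma^2}{\eta^2}.\tag{13}$$
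Let $J=\{j:\|w_j\|_2\ge\eta\}$.

*Step 1: $|J|\le2sb^{5/4}$.* Suppose otherwise, and apply (P3) with $q=\lfloor(s-1)/2\rfloor$. For some $t$, the vector $v=\mathbf 1_{Q_t}$ then satisfies
$$(Kv)_j\ge\frac{\eta q}{4\sqrt k}\tag{14}$$
at more than $2sb$ indices $j\notin B_t$. Blocks containing fewer than $q$ of these indices account for at most $sb$ of them. Hence more than $s$ blocks contain at least $q$ each.

Let $T^*$ be the first $s$ indices when $Ev$ is ordered by decreasing modulus, with ties resolved as in $\mathcal H_s$. One of the blocks just found, say $B$, is disjoint from $T^*$. Choose a set $S\subset B$ of $q$ indices satisfying (14), and choose $i\in B\setminus S$. For large $R$, set
$$z=(Kv)_S,\qquad x=Re_i-z,\qquad x_0=x-v .$$
Both $x$ and $x_0$ are $s$-sparse, and $\|x_0-x\|_2=\sqrt q$.

By (4), $u$ vanishes on $S$, has its largest entry at $i$, and equals $-Ev$ elsewhere. Every index of $B\setminus\{i\}$ is therefore still preceded by all of $T^*$. Consequently $T=\operatorname{supp}(\bar x_0)$ satisfies $T\cap B=\{i\}$.

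The error $h=x_1-x$ is supported in $T\cup S$, and $h_S=z$. Least squares optimality, with $Re_i$ as a competitor, gives
$$\langle a_i,Ah\rangle=0,\qquad\|Ah\|_2\le\|Az\|_2\le2\|z\|_1 .$$
By (P2), it follows that $|h|_\Sigma\le3\|z\|_1$ and $|e_i^T\Sigma h|\le3\epsilon\|z\|_1$. On the other hand, $e_i^T\Sigma h=h_i+\frac12\|z\|_1$, since $z\ge0$ and $T\cap B=\{i\}$. Therefore
$$\Gamma\sqrt q\ge\|h\|_2\ge|h_i|\ge\frac14\|z\|_1\ge\frac{\eta q^2}{16\sqrt k}.$$
This contradicts the left inequality in (10) when $C$ is large.

*Step 2: two suitable indices in one block.* Call an index $l$ *bad* if $l\in J$, or if $|K_{jl}|>\eta$ for some $j\in J$. By (12), any $s-1$ off-diagonal entries in a row of $K$ have Euclidean norm at most $\Gamma$. By (13), each row thus has at most $\Gamma^2/\eta^2$ off-diagonal entries of modulus above $\eta$.

Since $s\Gamma^2\le ck\le c\sqrt b$, the number of bad indices is at most
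$$(1+400\Gamma^2)|J|\le802\,s\Gamma^2b^{5/4}\le802\,c\,b^{7/4}\le N/2 .$$
So some block contains two distinct indices $i,l$ that are not bad.

*Step 3: the fixed point.* Form $T_0$ by taking one index from each of $s-1$ other blocks, and put $T=T_0\cup\{i\}$. For large $R$, let
$$x=R\mathbf 1_{T_0}+e_l .$$
Write the least squares solution on $T$ as $x^\circ=R\mathbf 1_{T_0}+\frac12e_i+f$. Here $f$ is supported in $T$ and does not depend on $R$.

The vector $v^0=e_l-\frac12e_i$ satisfies $(\Sigma v^0)_T=0$ and $|v^0|_\Sigma\le1$. Also $\Sigma_{T,T}=I$. The normal equations and (P2) therefore give
$$(1-\epsilon)\|f\|_2^2\le\|Af\|_2^2=\langle Af,Av^0\rangle\le\epsilon\|f\|_2 .$$
By (13), $\|f\|_2\le2\epsilon\le\eta/\Gamma$.

Now let $v=x-x^\circ=v^0-f$. Since $Av$ is the least squares residual of $a_l$, we have $\|Av\|_2\le2$. Hence $|(Kv)_j|\le2\eta$ for $j\notin J$. For $j\in J\setminus T_0$, the choice of $i,l$ and (12) give
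$$|(Kv)_j|\le|K_{jl}|+\big|\tfrac12+f_i\big|\,|K_{ji}|+\Gamma\|f_{T_0}\|_2\le3\eta .$$

Thus $u=x^\circ+Kv$ has entries of modulus at most $3\eta$ outside $T$, while $u_i\ge\frac12-3\eta>3\eta$. Its entries on $T_0$ also exceed $3\eta$ for large $R$. Step (1) therefore selects exactly $T$, and step (2) returns $x^\circ$, since $A_T$ is injective by (P2). Finally, $x^\circ\ne x$ because $l\notin T$. □

**Remark 3.5.** The two exponents have different origins. The square root comes from the direction in (1). The proof of $\rho_s\ge\|E\|_{(s)}$ uses only $\operatorname{supp}(x_1)\subseteq\operatorname{supp}(u)$, so this bound survives if more than $s$ entries are kept or the coefficients are refitted differently.

The cube root comes from ordinary least squares. One selected column absorbs the common component of $q$ omitted columns, which can multiply the error by order $\sqrt q$. The oblique pursuit step of [10] needs only $\|E\|_{(4s)}$ to be small. By (9), it remains available for $s\le c\sqrt k$.

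## 4. Conclusion

We have determined, up to an absolute factor, how accurately a fixed matrix can invert the Hessian on sparse vectors in the worst case under $\delta_k\le\delta$. For $\sqrt k\ll s\le k$, the identity is asymptotically optimal. On the block ensemble, the best quasi-Newton matrix halves the error up to sparsity of order $(m/\ln N)^{1/2}$, and the usual pursuit step lowers this to $(m/\ln N)^{1/3}$.

These results concern Euclidean error estimates that are uniform over sparse signals and starting points. They do not rule out eventual recovery after a large transient, and they do not cover matrices $M$ chosen adaptively from the residual.
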